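\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cp}{\mathsf{Cap}}
\newcommand{\Op}{\mathsf{Op}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Guess}{\mathsf{Guess}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Opening Capacity of Unfair Noisy Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cr\'epeau, Dowsley and Nascimento determined the rate $\Cp$ at which one long
string can be committed over a $(\gamma,\delta)$-unfair noisy channel. We ask how
much of this rate survives when the committed data must be opened one piece at a
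time. Let $\Delta=2\gamma(1-\gamma)-\delta>0$ be the distance from the trivial
channels. We prove that $m$ separately openable commitments to $\ell$-bit strings,
each with information-theoretic error $2^{-k}$ for $k\ge12$, take
$\Theta\big(m(\ell/\Cp+k/\Delta^2)\big)$ channel uses. The constants are absolute
as long as $\gamma$ is bounded away from zero. Thus, for fixed $\gamma$, the
commitment capacity vanishes linearly in $\Delta$, while the number of openings that
the channel supports vanishes quadratically. The lower bound holds for arbitrary
interactive protocols, even if the order of the openings is known in advance. We
also show that, as $k\to\infty$, the rate $\Cp$ can be attained if and only if
$\ell/k\to\infty$. Finally, when the soundness and concealment errors are only
required to vanish and $k\to\infty$, we find the exact leading constant as
$\gamma\to1/2$: a separately openable bit costs $(1+o(1))\,k\ln2/(2\Delta^2)$
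channel uses.
\end{abstract}

\section{Introduction}

\textbf{Commitment protocols.} Suppose that a forecaster deposits a year of daily
predictions with a client, and discloses each one when its day has passed. The
client must be able to check every disclosure at once, and must learn nothing from
it about the days still to come. One sealed envelope does not solve this problem:
the forecaster needs an envelope for each day. The digital counterpart of an
envelope is a commitment protocol~\cite{Blum}. In it, Alice fixes a value that
remains concealed from Bob until she opens it, and she is unable to open any other
value. Zero-knowledge proofs also use many commitments and open only some of
them~\cite{GMW}. Throughout this paper both guarantees must hold against
computationally unbounded parties.

\textbf{Noise-based cryptography.} Such guarantees cannot be obtained from
noiseless communication alone. Cr\'epeau and Kilian~\cite{CK} showed that a binary
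symmetric channel is enough, and Cr\'epeau~\cite{Cre} gave a more efficient
protocol. These constructions assume that nobody can tamper with the noise.

\textbf{Unfair noisy channels.} Damg\aa rd, Kilian and Salvail~\cite{DKS} dropped
this assumption. In their $(\gamma,\delta)$-unfair noisy channel (UNC), the
crossover probability may lie anywhere in $[\gamma,\delta]$, and a cheating party
gets to choose it. They proved that commitment is possible exactly when
\[
\Delta:=2\gamma(1-\gamma)-\delta>0 .
\]

\textbf{Commitment capacity.} Winter, Nascimento and Imai~\cite{WNI} introduced the
commitment capacity, the largest number of committed bits per channel use.
Cr\'epeau, Dowsley and Nascimento~\cite{CDN} showed that for the UNC it equals
\[
\Cp:=h(\gamma)-h(\theta),\qquad \theta:=\frac{\delta-\gamma}{1-2\gamma}.
\]
Their converse covers protocols whose noiseless messages are independent of the
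channel outputs given the channel inputs. Later work treats reverse elastic
channels~\cite{BJMY22}, Gaussian unfair channels~\cite{BJMY23} and unstructured
noise~\cite{WHT}. In all of these papers Alice commits to one long string and opens
all of it at once.

\textbf{Separate openings.} The closest work on separate openings is by Ranellucci,
Tapp, Winkler and Wullschleger~\cite{RTWW}. They proved that $m$ bit commitments
with error $2^{-k}$ need $\Omega(mk)$ instances of a given resource, such as
oblivious transfer or a noisy channel. They also showed that a constant rate returns
if only a constant number of openings take place. Their lower bound does not involve
unfairness. For the UNC it is a bound on the binary symmetric channel with crossover
probability $\delta$, and it stays bounded as $\Delta\to0$ with $\gamma$ fixed. So
it leaves open how the price of an opening depends on the power of the adversary.

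We determine this price up to a constant factor, for $\gamma$ bounded away from
zero. Let $n^*(m,\ell,k)$ be the least number of channel uses needed for $m$
separately openable $\ell$-bit commitments with error $2^{-k}$ each. For every
non-trivial UNC, all $m,\ell\ge1$ and all $k\ge12$ we prove
\[
\gamma^4\, m\Big(\frac{\ell}{\Cp}+\frac{k}{\Delta^2}\Big)\;\le\; n^*(m,\ell,k)\;\le\;
65\, m\Big(\frac{\ell}{\Cp}+\frac{k}{\Delta^2}\Big).
\]
For fixed $\gamma$ the capacity is of order $\Delta$. Hence it describes the cost
only for strings of length at least about $k/\Delta$, and committing to many strings
jointly saves at most a constant factor. For example, when $\gamma=0.4$ and
$\delta=0.479$, a long string costs about $333$ channel uses per bit. With $k=128$,
Theorem~\ref{thm:general} and Lemma~\ref{lem:ext} show that a separately openable
bit costs more than $1.7\cdot10^7$ uses, however many bits are committed together.

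We sharpen the result in two ways. First, a lower bound in which the two costs add
shows that, as $k\to\infty$, the rate $\Cp$ can be attained exactly when
$\ell/k\to\infty$. Second, we define the \emph{opening capacity}, the largest value
of $mk/n$ that is attainable with $n$ channel uses, $k\to\infty$, and vanishing
soundness and concealment errors. We show that it is $(2\log e+o(1))\Delta^2$ as
$\gamma\to1/2$. None of the lower bounds restricts the noiseless messages.

The direct part is a finite-length analysis of a variant of the protocol
of~\cite{DKS,CDN}. The main contribution is the converse. It is natural that one
commitment needs about $1/\Delta^2$ uses, since fewer uses do not distinguish the
channel from a trivial one. The difficulty is to charge this price again for every
opening, when all the strings may share all the channel uses. To do so we attach an
imaginary observer to the channel. Either party can simulate this observer, and
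given the observation the input and the output have correlation only $O(\Delta)$.
We then let Alice forget her secrets and improvise an opening from what the observer
knows. For this attack to fail, each opening must consume about $k$ bits of the
conditional mutual information between the parties, and a channel use supplies only
$O(\Delta^2)$ bits.

Several ideas in this argument come from earlier work. The behaviour of conditional
mutual information under public discussion is due to Maurer~\cite{Mau} and to
Ahlswede and Csisz\'ar~\cite{AC}. Bounding a protocol by a test against conditional
independence is the method of Tyagi and Watanabe~\cite{TW}. Charging every opening
separately is in the spirit of~\cite{RTWW}. Our trade-off between two information
terms resembles the auxiliary-receiver bound of Gohari and Anantharam~\cite{GA} for
key agreement. At $\Delta=0$ our observer becomes the noiseless simulation
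of~\cite{DKS}.

Section~\ref{sec:pre} collects notation and standard tools.
Section~\ref{sec:prob} defines the model and states the results.
Section~\ref{sec:dir} proves the upper bounds on the number of channel uses and
Section~\ref{sec:con} the lower bounds. Section~\ref{sec:fin} lists what remains
open.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Random variables are written in upper case and their values in lower case.
Logarithms are in base 2, except for $\ln$. The binary entropy function is $h$, and
its derivative is $h'(p)=\log\frac{1-p}{p}$. We write $\HD$ for Hamming distance,
$\SD$ for statistical distance and $D(\cdot\|\cdot)$ for relative entropy. The
binary symmetric channel with crossover probability $p$ is $\BSC(p)$. The cascade of
$\BSC(p)$ and $\BSC(q)$ is $\BSC(p*q)$, where $p*q=p(1-q)+q(1-p)$.

We use Hoeffding's inequality~\cite{Hoe} in the following form. A sum of $N$
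independent bits exceeds its mean by at least $\nu N$ with probability at most
$e^{-2\nu^2N}$, and the same bound holds below the mean.

\subsection{Entropies}

If two $\ell$-bit strings $C$ and $C'$ differ with probability at most $p$, then
Fano's inequality gives $H(C|C')\le1+p\ell$. If an event has probability at least
$\alpha$ under $P$ and at most $2^{-k}$ under $P'$, then data processing gives
\begin{equation}\label{eq:test}
D(P\|P')\ge\alpha k-1 .
\end{equation}

Let $X,Y$ be non-constant binary random variables with correlation coefficient $r$.
Let $\widetilde X,\widetilde Y$ be their normalizations to mean $0$ and variance
$1$. Then $P_{XY}=P_XP_Y\cdot(1+\xi)$ with $\xi=r\widetilde X\widetilde Y$. Under
$P_XP_Y$ we have $\E\xi=0$ and $\E\xi^2=r^2$. For $\xi\ge-1$, the quantity
$(1+\xi)\ln(1+\xi)$ is at most $\xi+\xi^2$, and also at most
$\xi+\xi^2/2+|\xi|^3/2$. Therefore
\begin{equation}\label{eq:corr}
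I(X;Y)\le r^2\log e
\qquad\text{and}\qquad
I(X;Y)\le\frac{r^2}{2}\big(1+\max|\xi|\big)\log e .
\end{equation}

\subsection{Universal Hashing and the Leftover-Hash Lemma}

A family of functions with values in $\bits^r$ is $2$-universal if any two distinct
inputs collide under a random member with probability at most $2^{-r}$. Put
$\Guess(X|V)=\E\max_xP_{X|V}(x|V)$. Adding to $V$ a variable with at most $2^r$
values multiplies $\Guess(X|V)$ by at most $2^r$.

\begin{lemma}[Leftover-hash lemma, as in~\cite{DORS}]\label{lem:lhl}
Let $\Ext$ be a random member of a $2$-universal family with values in
$\bits^\ell$, chosen independently of $(X,V)$. Let $U$ be uniform on $\bits^\ell$
and independent of everything else. Then
\[
\SD\big(P_{\Ext(X),\Ext,V},\,P_{U,\Ext,V}\big)\le\tfrac12\sqrt{2^\ell\,\Guess(X|V)} .
\]
\end{lemma}

\section{Problem Statement}\label{sec:prob}

\subsection{Unfair Noisy Channels}

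\begin{definition}[\cite{DKS}]
Let $0<\gamma<\delta<1/2$. Each use of the $(\gamma,\delta)$-UNC carries one bit
from Alice to Bob and flips it, using fresh randomness, with some probability
$t\in[\gamma,\delta]$. When both parties are honest, the successive values of $t$
form an arbitrary sequence that is fixed in advance and unknown to them. A cheating
party chooses each $t$ privately, as a function of its view.
\end{definition}

From now on the channel is non-trivial, that is, $\Delta>0$. Then
\begin{equation}\label{eq:basic}
\theta*\gamma=\delta,\qquad 0<\theta<\gamma,\qquad
\Delta=(1-2\gamma)(\gamma-\theta)<\tfrac18 .
\end{equation}

\emph{Remark:} For $t\ge\gamma$, the channel $\BSC(t)$ is a cascade of
$\BSC(\gamma)$ and another binary symmetric channel, in either order. So a cheater
loses nothing by always choosing $t=\gamma$ and adding any further noise locally.
Our lower bounds use only $t=\delta$ for honest parties and $t=\gamma$ for cheaters.
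They therefore also hold if $t$ is chosen once for the whole execution.

\subsection{Separate Openings and the Opening Capacity}

In an \emph{$(m,\ell)$-protocol}, Alice has inputs $c_1,\dots,c_m\in\bits^\ell$ and
each party has a private finite random tape. There is one commitment phase. After it
come $m$ opening phases, which may be run in any order. Opening phase $j$ starts with
Alice announcing a value for $c_j$, and it ends with Bob accepting or rejecting that
value.

Each phase is a fixed finite sequence of steps. A step is a noiseless message from
Alice, a noiseless message from Bob, or a use of the UNC. Whatever a party sends may
depend on its whole view. In particular, Bob's messages may depend on the channel
outputs, openings may be interactive, and openings may use the UNC. We write $n$ for
the number of uses of the UNC in all phases together.

\begin{definition}
An $(m,\ell)$-protocol is \emph{$(\eps,k)$-secure} if the following hold for every
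index $j$.
\begin{itemize}
\item \emph{Soundness.} If both parties are honest then, for all inputs and every
order of the openings, Bob accepts in opening phase $j$ with probability at least
$1-\eps$.
\item \emph{Concealment.} Suppose that an honest Alice runs the commitment phase and
then any given list of opening phases other than $j$. For every strategy of Bob, two
input vectors that differ only in $c_j$ give him views at statistical distance at
most $\eps$.
\item \emph{Binding.} Suppose that a cheating Alice runs the commitment phase with an
honest Bob, and possibly some opening phases other than $j$. Bob's state, including
his tape, is then duplicated. Alice runs one continuation with each copy, ending with
opening phase $j$. The continuations do not communicate and have independent channel
noise. The probability that the two copies accept two different values is at most
$2^{-k}$.
\end{itemize}
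\end{definition}

The binding condition is the two-opening condition of~\cite{WNI,CDN}, adapted to
interactive openings, with the two values chosen by Alice during the attack. A common
alternative asks that the commitment phase determine a value, and that any other
value be accepted with probability at most $2^{-k}$. That requirement implies ours
with $k-1$ in place of $k$. All errors above are per string. A union bound over the
strings multiplies them by at most $m$.

Let $n^*(m,\ell,k)$ be the least $n$ for which there is a $(2^{-k},k)$-secure
$(m,\ell)$-protocol. The \emph{opening capacity} $\Op$ of the channel is the supremum
of $\limsup mk/n$ over all sequences of $(\eps,k)$-secure protocols with
$\eps\to0$ and $k\to\infty$, where $m,\ell\ge1$ are arbitrary. The following results
hold for every non-trivial $(\gamma,\delta)$-UNC.

\begin{theorem}\label{thm:main}
For all integers $m,\ell\ge1$ and $k\ge12$,
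\[
\gamma^4\, m\Big(\frac{\ell}{\Cp}+\frac{k}{\Delta^2}\Big)\le n^*(m,\ell,k)\le
65\, m\Big(\frac{\ell}{\Cp}+\frac{k}{\Delta^2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:add}
Every $(\eps,k)$-secure $(m,\ell)$-protocol satisfies
\[
n\ge\Big(1-3\eps-\frac3k-\frac2\ell\Big)\,m\,
\Big(\frac{\ell}{\Cp}+\frac{\gamma^3\theta}{4}\cdot\frac{k}{\Delta^2}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:iff}
Fix the channel and consider any sequence of triples $(m,\ell,k)$ with
$k\to\infty$. The best rate $m\ell/n^*(m,\ell,k)$ tends to $\Cp$ if and only if
$\ell/k\to\infty$.
\end{corollary}

\begin{theorem}\label{thm:op}
The opening capacity satisfies
\[
2(1-\Delta)^2\Delta^2\log e\;\le\;\Op\;\le\;
\Big(1+\frac{\Delta}{2\gamma^3}\Big)\frac{\Delta^2}{8\gamma^4}\log e .
\]
In particular, $\Op=(2\log e+o(1))\Delta^2$ as $\gamma\to1/2$, uniformly in $\delta$.
\end{theorem}

The last sentence follows from the two bounds, because $\Delta<\gamma(1-2\gamma)$
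tends to $0$ as $\gamma\to1/2$. The lower bounds on $n$ use security only for the
order $1,2,\dots,m$, so they also apply to protocols designed for that single order.

\section{Protocol -- Direct Part}\label{sec:dir}

We commit to each string independently. The protocol is that of~\cite{DKS,CDN}: a
first hash leaves Alice with a short list of strings that she could open, a second
hash leaves her with one, and an extracted key masks the committed value. We replace
the first hash by a fixed function, and we keep track of the errors at finite length.

The parameters are an integer $N\ge2$, a radius $\rho\in(\theta,\gamma)$, and a
tolerance $\nu$ with $0<\nu<\rho*\gamma-\delta$. Put
\[
r_1=\lceil Nh(\rho)\rceil,\qquad r_2=k+2+\lceil2\log N\rceil .
\]
Fix a function $f:\bits^N\to\bits^{r_1}$ such that every Hamming ball of radius
$\rho N$ contains fewer than $2N$ strings with any one value of $f$. Such a function
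exists. Indeed, a ball has at most $2^{r_1}$ elements, so for a uniformly random $f$
a given ball and value fail with probability at most $1/(2N)!$. The number of pairs
of a ball and a value is at most $4^N<(2N)!$.

Commitment Phase, for one string $c\in\bits^\ell$:
\begin{enumerate}
\item Alice draws $x\in\bits^N$ uniformly and sends it over the UNC. Bob receives
$y$. Alice then sends $e_1=f(x)$ over the noiseless channel.
\item Bob sends a random member $g$ of a $2$-universal family of functions
$\bits^N\to\bits^{r_2}$.
\item Alice draws a random member $\Ext$ of a $2$-universal family of functions
$\bits^N\to\bits^\ell$. She sends $e_2=g(x)$, $\Ext$ and $d=c\oplus\Ext(x)$.
\end{enumerate}

Opening Phase:
\begin{enumerate}
\item Alice announces $c$ and then $x$.
\item Bob accepts if $\HD(x,y)\le(\delta+\nu)N$, $f(x)=e_1$, $g(x)=e_2$ and
$c=d\oplus\Ext(x)$.
\end{enumerate}

\begin{theorem}\label{thm:direct}
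Let $\sigma>0$, and suppose that
\begin{align}
2\nu^2N\log e&\ge\sigma+2,\label{eq:c1}\\
2(\rho*\gamma-\delta-\nu)^2N\log e&\ge k+2,\label{eq:c2}\\
N\big(h(\gamma)-h(\rho)-\nu h'(\gamma)\big)&\ge\ell+k+2\sigma+2\log N+6.\label{eq:c3}
\end{align}
Then $m$ independent copies of the protocol form a $(2^{-\sigma},k)$-secure
$(m,\ell)$-protocol with $n=mN$.
\end{theorem}

\begin{IEEEproof}
Fix a copy $j$.

\emph{Soundness.} Only the distance test can fail. The mean of $\HD(x,y)$ is at most
$\delta N$, so the test fails with probability at most
$e^{-2\nu^2N}\le2^{-\sigma-2}$.

\emph{Concealment.} We may assume that Bob receives $W=X\oplus E$, where the bits of
$E$ are independent and equal to $1$ with probability $\gamma$. Fix Bob's randomness,
and also the inputs, tapes and noise of the other copies. Then $g$ is a function of
$(W,e_1)$, and Bob's whole view is a function of $(W,e_1,e_2,\Ext,d)$.

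Let $\mathcal G$ be the event that $E$ has weight at least $(\gamma-\nu)N$. By
\eqref{eq:c1}, it fails with probability at most $2^{-\sigma-2}$. Every noise pattern
in $\mathcal G$ has probability at most $2^{-N\mu}$, where
$\mu=h(\gamma)-\nu h'(\gamma)$. Since $W$ is independent of $E$, conditioned on
$\mathcal G$ we have
\[
\Guess(X|W,e_1,e_2)\le2^{r_1+r_2-N\mu}/\Pr[\mathcal G].
\]
Apply Lemma~\ref{lem:lhl} conditioned on $\mathcal G$. It follows that replacing
$\Ext(X)$ by an independent uniform string changes Bob's view by at most
\[
2^{-\sigma-2}+\tfrac12\,2^{(\ell+r_1+r_2-N\mu)/2}\le2^{-\sigma-1},
\]
where the inequality uses \eqref{eq:c3}. After this replacement the view does not
depend on $c$. So the views for two values of $c$ are within $2^{-\sigma}$.

\emph{Binding.} We may assume that Alice sends a string $z$ of her choice through
$\BSC(\gamma)$. The list
\[
\mathcal L=\{x:\ \HD(x,z)\le\rho N,\ f(x)=e_1\}
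\]
is fixed before $g$ is chosen, and it has fewer than $2N$ elements. Hence $g$ is
injective on $\mathcal L$, except with probability at most
$2N^2\,2^{-r_2}\le2^{-k-1}$.

Suppose that $g$ is injective on $\mathcal L$ and that two different values are
accepted. The two announced strings then differ and have the same hashes, so one of
them is at distance more than $\rho N$ from $z$. Nothing that Bob sends before opening
phase $j$ depends on $y$, so each announced string is independent of the noise
$y\oplus z$. A fixed string at distance more than $\rho N$ from $z$ has mean distance
more than $(\rho*\gamma)N$ from $y$. By Hoeffding's inequality and \eqref{eq:c2}, it
passes the distance test with probability at most $2^{-k-2}$. The total probability
of cheating is at most $2^{-k-1}+2\cdot2^{-k-2}=2^{-k}$.
\end{IEEEproof}

To choose the parameters we need two estimates on $h$.

\begin{lemma}\label{lem:h}
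For $\rho=\gamma-u(\gamma-\theta)$ with $0\le u\le1$, we have
\[
\rho*\gamma-\delta=(1-u)\Delta,\qquad
h(\gamma)-h(\rho)\ge(\gamma-\rho)h'(\gamma)\ge2u\Delta\log e .
\]
In particular $\Cp\ge2\Delta\log e$. For $u=1/2$ we also have
$h(\gamma)-h(\rho)\ge\Cp/8$.
\end{lemma}

\begin{IEEEproof}
The identity follows from \eqref{eq:basic}. The inequalities in the display follow
from the concavity of $h$ and from $h'(\gamma)\ge2(1-2\gamma)\log e$. For the last
claim, write
\[
h(\gamma)-h(\gamma-v)=\int_0^v\Big[h'(\gamma)+\log\Big(1+\frac{w}{1-\gamma}\Big)\Big]dw
+\int_0^v-\log\Big(1-\frac w\gamma\Big)\,dw
\]
for $0\le v\le\gamma$. The first integrand is non-negative and concave, so halving $v$
divides the first integral by at most $4$. The second integral equals
$\log e\sum_{i\ge1}v^{i+1}/(i(i+1)\gamma^i)$, which lies between
$v^2\log e/(2\gamma)$ and $v^2\log e/\gamma$. So halving $v$ divides it by at most
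$8$. Take $v=\gamma-\theta$.
\end{IEEEproof}

\paragraph{Upper bound in Theorem~\ref{thm:main}}
Take $\sigma=k$, $u=1/2$, $\nu=\Delta/4$ and
$N=\lceil64(\ell/\Cp+k/\Delta^2)\rceil$. The left sides of \eqref{eq:c1} and
\eqref{eq:c2} both equal $N\Delta^2(\log e)/8\ge11k$, so both conditions hold. Since
$\gamma-\rho\ge2\nu$, Lemma~\ref{lem:h} shows that the left side of \eqref{eq:c3} is
at least
\[
\frac N2\big(h(\gamma)-h(\rho)\big)\ge\frac{N\,\Cp}{16}\ge\ell+0.09\,N\Delta .
\]
Now $N\Delta\ge512k$ because $\Delta<1/8$, and $N\Delta\ge\sqrt{768N}$ because
$k\ge12$. Hence
\[
3k+6+2\log N\le3.5k+2.2\sqrt N\le0.087\,N\Delta ,
\]
and \eqref{eq:c3} holds. Finally, $N\le65(\ell/\Cp+k/\Delta^2)$.

\paragraph{Lower bound in Theorem~\ref{thm:op}}
Fix a positive $\beta<2(1-\Delta)^2\Delta^2\log e$. Take $\ell=1$, $u=\Delta$,
$\nu=N^{-1/4}$, $\sigma=\sqrt N$ and $k=\lfloor\beta N\rfloor$. By
Lemma~\ref{lem:h}, we have $\rho*\gamma-\delta=(1-\Delta)\Delta$ and
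$h(\gamma)-h(\rho)\ge2\Delta^2\log e>\beta$. So
\eqref{eq:c1}--\eqref{eq:c3} hold for large $N$, and $mk/n\to\beta$.

\paragraph{Long strings}
Suppose that $\ell/k\to\infty$, and fix $0<R<\Cp$. Choose $\rho$ close enough to
$\theta$, and then $\nu$ small enough, that
$h(\gamma)-h(\rho)-\nu h'(\gamma)>R$. With $\sigma=k$ and $N=\lceil\ell/R\rceil$,
conditions \eqref{eq:c1}--\eqref{eq:c3} eventually hold. Therefore
\begin{equation}\label{eq:long}
\liminf\frac{m\ell}{n^*(m,\ell,k)}\ge\Cp\qquad\text{whenever }\ell/k\to\infty .
\end{equation}

\section{Converse}\label{sec:con}

We give the honest channel two imaginary outputs: one that a cheating Alice can
produce, and one that a cheating Bob can produce. We first prove a lower bound for
every choice of these outputs, and then make the choice.

\begin{definition}
An \emph{extension} is a channel $P(y,q,s|x)$, with $x,y\in\bits$ and with $q,s$ in
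finite sets, such that $P(y|x)$ is $\BSC(\delta)$ and, for all arguments,
\begin{align}
\gamma\,P(y,q|x)&\le(1-\gamma)\,P(1-y,q|x),\tag{A}\\
\gamma\,P(y,s|x)&\le(1-\gamma)\,P(y,s|1-x).\tag{B}
\end{align}
Its two parameters are
\[
J=\max_{P_X}I(X;Y|Q),\qquad L=\max_{P_X}I(X;Q|Y,S).
\]
\end{definition}

\begin{theorem}\label{thm:general}
For every extension, every $(\eps,k)$-secure $(m,\ell)$-protocol satisfies
\begin{equation}\label{eq:gen}
n\Big(\frac L\ell+\frac Jk\Big)\ge m\Big(1-3\eps-\frac3k-\frac2\ell\Big).
\end{equation}
If $S=Q$ in the extension, then also
\begin{equation}\label{eq:sym}
nJ\ge m\big((1-4\eps)k-3\big).
\end{equation}
\end{theorem}

Fix a protocol and an extension. In the \emph{reference experiment}, the inputs
$C_1,\dots,C_m$ are independent and uniform, both parties are honest, the strings are
opened in the order $1,\dots,m$, and each channel use is a use of the extension. The
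parties do not see $Q$ or $S$, so for them this is an honest execution with
$t=\delta$. Unless we say otherwise, probabilities and information quantities refer
to this experiment.

Let $A$ consist of Alice's inputs and tape. At any moment of the experiment, let
\begin{itemize}
\item $M$ be the noiseless messages so far;
\item $B$ be Bob's tape and the outputs $Y$ so far;
\item $T$ be $M$ together with the outputs $Q$ so far;
\item $V$ be $(B,M)$ together with the outputs $S$ so far.
\end{itemize}
Whatever Alice sends next is a function of $(A,M)$, and whatever Bob sends next is a
function of $(B,M)$. We write $B_j,T_j,V_j$ for the values just before opening phase
$j$.

\begin{lemma}\label{lem:sim}
Over the real UNC, the following are possible.
\begin{enumerate}
\item For any $p\in[\gamma,1-\gamma]$, a cheating Alice can make Bob receive a fresh
bit that equals $1$ with probability $p$.
\item A cheating Alice can interact with an honest Bob so that $(A,B,T)$ has its
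reference distribution at every moment, and she knows $(A,T)$.
\item A cheating Bob can interact with an honest Alice so that $(A,V)$ has its
reference distribution at every moment, and he knows $V$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The cheater always sets $t=\gamma$. For 1), Alice sends a bit that equals $1$ with
probability $(p-\gamma)/(1-2\gamma)$.

For 2), she runs the honest program. When it calls for the channel input $x$, she
draws $q$ from $P(q|x)$. Condition (A) says that $P(1|x,q)\in[\gamma,1-\gamma]$, so
by 1) she can make Bob receive a bit with distribution $P(y|x,q)$.

For 3), when Bob receives $w$ he draws $(y,s)$ with probability
\[
K(y,s|w)=\frac{(1-\gamma)P(y,s|w)-\gamma P(y,s|1-w)}{1-2\gamma}
\]
and gives $y$ to the honest program. These numbers are non-negative by (B), and they
sum to $1$. Moreover, $(1-\gamma)K(y,s|x)+\gamma K(y,s|1-x)=P(y,s|x)$.
\end{IEEEproof}

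We next show that the channel supplies two limited budgets. Call a step an
\emph{Alice step} if it is a message from Alice or a channel use. Its \emph{outcome}
$O_i$ is the message in the first case and the pair $(Q,Y)$ in the second. Define
\[
D_i=I(O_i;B|T),
\]
where $B$ and $T$ are taken just before the step. Let $J_j$ be the sum of $D_i$ over
the Alice steps of opening phase $j$, and let $L_j=I(C_j;T_j|V_j)$.

\begin{lemma}\label{lem:budget}
We have $\sum_jJ_j\le nJ$ and $\sum_jL_j\le nL$.
\end{lemma}

\begin{IEEEproof}
For the first bound we follow $\Phi=I(A;B|T)$, which starts at $0$ and is never
negative. A message $O_i$ from Alice is a function of $(A,T)$, so
\[
I(A;B|T)=I(O_i;B|T)+I(A;B|T,O_i).
\]
Thus it lowers $\Phi$ by exactly $D_i$. By the symmetric identity, a message from Bob
does not raise $\Phi$.

After a channel use with input $X$, the new value of $\Phi$ is
\[
I(A;B,Y|T,Q)=I(A;B|T,Q)+I(A;Y|B,T,Q).
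\]
Since $Q$ is independent of $B$ given $(A,T)$, the first term equals
$\Phi-I(Q;B|T)$. Since $(Y,Q)$ depends on the past only through $X$, the second term
equals
\[
H(Y|B,T,Q)-H(Y|X,T,Q)=I(X;Y|T,Q)-I(Y;B|T,Q).
\]
So the new value is $\Phi-D_i+I(X;Y|T,Q)$. Given any value of $T$, the triple
$(X,Y,Q)$ comes from the extension with some input distribution, and hence
$I(X;Y|T,Q)\le J$. Summing over all steps gives $\sum_iD_i\le nJ$.

For the second bound we follow $\Psi=I(A;T|V)$, which also starts at $0$. A message
from Bob is a function of $V$ and leaves $\Psi$ unchanged. A message $O_i$ from Alice
is a function of $(A,V)$ and lowers $\Psi$ by $I(O_i;T|V)$. In particular, the
announcement of $C_j$ lowers it by $L_j$. After a channel use the new value is
\[
I(A;T,Q|V,Y,S)=I(A;T|V,Y,S)+I(A;Q|V,T,Y,S).
\]
The first term is at most $I(A,Y,S;T|V)$, which equals $\Psi$ because $(Y,S)$ is
independent of $T$ given $(A,V)$. The second term equals $I(X;Q|V,T,Y,S)$, which is
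at most $L$. Summing over all steps completes the proof.
\end{IEEEproof}

The next lemma is where binding enters. It shows that an opening draws about $k$ bits
from the first budget, unless the string is nearly determined by $(B_j,T_j)$. Put
\[
\pi_j=\max_c\Pr[C_j=c\mid B_j,T_j],\qquad p_j=\E\min\{1,\,2(1-\pi_j)\}.
\]

\begin{lemma}\label{lem:attack}
For every $j$ we have $J_j\ge(p_j-2\eps)k-3$.
\end{lemma}

\begin{IEEEproof}
Write $\Omega=(B_j,T_j)$. The \emph{record} $O$ of opening phase $j$ is the list of
its messages and its pairs $(Q,Y)$. The record contains the announced value, and
$(\Omega,O)$ determines Bob's decision. Let $P(o|\omega)$ be the conditional
distribution of the record in the reference experiment.

\emph{A forgetful opening.} Let Alice discard $A$ and keep only $T$. At each Alice
step she generates the outcome from its reference distribution given the current
value of $T$, and she updates $T$. (If that value has reference probability zero, she
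acts arbitrarily.) For a message this is clearly possible. For a channel use she first
draws $Q$ given $T$. The reference probability of $Y=1$ given $(T,Q)$ is an average of
the numbers $P(1|x,Q)$, so it lies in $[\gamma,1-\gamma]$. She can therefore produce
$Y$ by Lemma~\ref{lem:sim}.

Let $F(o|\omega)$ be the distribution of the record when this strategy is run against
an honest Bob. The value of $\Omega$ and the record so far carry the same information
as the current $(B,T)$. Under $P$, the outcome of an Alice step is drawn given
$(B,T)$. Under $F$, it is drawn given $T$ alone. Bob's messages are the same function
of $(B,T)$ in both cases. The chain rule for relative entropy gives
\begin{equation}\label{eq:kl}
\E\,D\big(P(\cdot|\Omega)\,\|\,F(\cdot|\Omega)\big)=J_j .
\end{equation}

\emph{The attack.} Alice uses part 2) of Lemma~\ref{lem:sim} up to the start of
opening phase $j$, and Bob is then duplicated. With the first copy she goes on in the
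same way, and with the second she uses the forgetful opening. Then $\Omega$ and the
two records $O,O'$ have the distribution
\[
P_{\rm att}(\omega,o,o')=P(\omega)\,P(o|\omega)\,F(o'|\omega).
\]
Let $\mathcal E$ be the event that both records are accepted and announce different
values. Binding gives $P_{\rm att}(\mathcal E)\le2^{-k}$.

\emph{A distribution under which $\mathcal E$ is likely.} Fix $\omega$, and split the
possible values of $C_j$ into at most three classes. If $\pi_j>1/2$, use two classes:
the most likely value, and all the others. If $\pi_j\le1/2$, start from singletons and
merge the two lightest classes for as long as there are at least four. In this case
every class ends with conditional probability at most $1/2$.

Lay the classes out as arcs on a circle of circumference $1$, with lengths equal to
their conditional probabilities. Choose a uniform point, and take the classes of this
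point and of its antipode. They differ with probability $\min\{1,2(1-\pi_j)\}$. Now
draw $O$ and $O'$ independently from $P(\cdot|\omega)$, conditioned on the announced
value being in the first and in the second class respectively. Together with
$P(\omega)$, this defines a distribution $P^*$ of $(\Omega,O,O')$.

Under $P^*$, each of $(\Omega,O)$ and $(\Omega,O')$ has the reference distribution. By
soundness, each record is rejected with probability at most $\eps$. Therefore
$P^*(\mathcal E)\ge p_j-2\eps$. Given $\Omega$, the two records depend on each other
only through a class, so $I_{P^*}(O;O'|\Omega)\le\log3$. By \eqref{eq:kl},
\[
D(P^*\|P_{\rm att})=I_{P^*}(O;O'|\Omega)+J_j\le\log3+J_j .
\]
On the other hand, \eqref{eq:test} gives $D(P^*\|P_{\rm att})\ge(p_j-2\eps)k-1$. The
lemma follows because $1+\log3<3$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
Apply concealment to the cheating Bob of Lemma~\ref{lem:sim}, and average over the
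inputs. This shows that $(C_j,V_j)$ is within statistical distance $\eps$ of
$(U,V_j)$, where $U$ is uniform on $\bits^\ell$ and independent of $V_j$.

Suppose first that $S=Q$. Then $(B_j,T_j)$ is a function of $V_j$. The conditional
distribution of $C_j$ given $(B_j,T_j)$ is at distance at least
$\pi_j-2^{-\ell}\ge(\pi_j-1/2)^+$ from uniform. Hence
\[
p_j=1-2\,\E(\pi_j-1/2)^+\ge1-2\eps .
\]
Lemma~\ref{lem:attack} gives $J_j\ge(1-4\eps)k-3$. Summing over $j$ and using
Lemma~\ref{lem:budget} proves \eqref{eq:sym}.

For a general extension, couple $U$ with $C_j$ given $V_j$ so that they differ with
probability at most $\eps$. Fano's inequality gives
\[
\ell=H(U|V_j)\le H(C_j|V_j)+1+\eps\ell .
\]
Since $B_j$ is part of $V_j$,
\[
H(C_j|B_j,T_j)\ge H(C_j|V_j,T_j)=H(C_j|V_j)-L_j\ge(1-\eps)\ell-1-L_j .
\]
Applying Fano's inequality to the most likely value of $C_j$, and then
Lemma~\ref{lem:attack}, we also get
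\[
H(C_j|B_j,T_j)\le1+\ell\,\E(1-\pi_j)\le1+\ell p_j
\le1+\ell\Big(\frac{J_j+3}{k}+2\eps\Big).
\]
Together these give
\[
\frac{L_j}{\ell}+\frac{J_j}{k}\ge1-3\eps-\frac3k-\frac2\ell .
\]
Summing over $j$ and using Lemma~\ref{lem:budget} proves \eqref{eq:gen}.
\end{IEEEproof}

It remains to choose the extension. We build one with $J=0$ and one with $L=0$, and
then mix them. The mixture lowers $L$ to first order in the mixing weight, while it
raises $J$ only to second order.

\begin{lemma}\label{lem:ext}
Let $r_*=\Delta/(2\gamma^2+\Delta)$.
\begin{enumerate}
\item There is an extension with $S=Q$ for which
\[
J\le r_*^2\log e\qquad\text{and}\qquad
J\le\frac{r_*^2}{2}\Big(1+\frac{r_*}{\gamma}\Big)\log e .
\]
\item For every $\tau\in[0,1]$ there is an extension with
\[
L\le(1-\tau)\,\Cp\qquad\text{and}\qquad J\le\frac{\tau^2\Delta^2}{\gamma^3\theta}.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
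In all the extensions below, $Q$ is a bit and $P(y,q|x)$ is invariant under
complementing $x$, $y$ and $q$ together. The quantity
$I(X;Y|Q)=H(Y|Q)-H(Y|X,Q)$ is concave in $P_X$, so it is largest for uniform $X$. For
uniform $X$, write the three bits as signs $\pm1$ and put $u=\E[XQ]$ and $v=\E[YQ]$.
Given $Q=q$, the means of $X$, $Y$ and $XY$ are $uq$, $vq$ and $1-2\delta$. So for
either value of $Q$, the conditional correlation coefficient of $X$ and $Y$ is
\begin{equation}\label{eq:r}
r=\frac{1-2\delta-uv}{\sqrt{(1-u^2)(1-v^2)}} .
\end{equation}

\emph{The symmetric extension.} Let $\lambda=(1-\gamma)/\gamma$, let $S=Q$, and set
\[
P(y,q|x)=\begin{cases}
\lambda\delta/2 & \text{if } y=x \text{ and } q=x,\\
1-\delta-\lambda\delta/2 & \text{if } y=x \text{ and } q\ne x,\\
\delta/2 & \text{if } y\ne x.
\end{cases}
\]
The middle entry is at most $\lambda\delta/2$, because $\delta\ge\gamma$. It is at
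least $\delta/(2\lambda)$, because $\delta\le2\gamma(1-\gamma)$. Changing $x$ alone or
$y$ alone exchanges one of the first two entries with the third, so (A) and (B) hold.
Clearly $L=0$.

Here $u=v=u_1$, where $u_1=\delta/\gamma-1$. A direct calculation gives
\[
1-2\delta-u_1^2=\frac{\delta\Delta}{\gamma^2},\qquad
1-u_1^2=\frac{\delta(2\gamma-\delta)}{\gamma^2}.
\]
Since $2\gamma-\delta=2\gamma^2+\Delta$, formula \eqref{eq:r} gives $r=r_*$. In the
notation of \eqref{eq:corr},
\[
\max|\xi|=r_*\,\frac{1+u_1}{1-u_1}=r_*\,\frac{\delta}{2\gamma-\delta}\le\frac{r_*}{\gamma}.
\]
Part 1) now follows from \eqref{eq:corr}.

\emph{The cascade extension.} Since $\theta<\gamma$, there is $\kappa\in(0,1/2)$ with
$\theta*\kappa=\gamma$. Let $X\to Q\to S\to Y$ be the cascade of $\BSC(\theta)$,
$\BSC(\kappa)$ and $\BSC(\theta)$. The channel from $X$ to $Y$ is $\BSC(\delta)$. The
channels from $Q$ to $Y$ and from $X$ to $S$ are both $\BSC(\gamma)$, which gives (A)
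and (B). For every input distribution,
\[
I(X;Q|Y,S)=I(X;Q)-I(X;S)=H(Q)-H(S)+h(\gamma)-h(\theta)\le\Cp ,
\]
because $H(S)\ge H(Q)$. For this extension, $u$ and $v$ equal $u_0=1-2\theta$ and
$v_0=1-2\gamma$, and $u_0v_0=1-2\delta$.

\emph{The mixture.} Use the symmetric extension with probability $\tau$ and the
cascade extension otherwise. Record which one was used in $S$, but not in $Q$.
Conditions (A) and (B) are linear, so they still hold. Since $S$ contains the choice,
$L\le(1-\tau)\Cp$.

The correlations are now $u=(1-\tau)u_0+\tau u_1$ and $v=(1-\tau)v_0+\tau u_1$. We
have $u_1>0$, $v_0-u_1=\Delta/\gamma$ and $u_0-v_0=2\Delta/v_0$. It follows that
$0<u\le u_0$, that $0<v\le v_0$, and that $v_0(u_0-u_1)=\Delta/\gamma$. Hence
\[
0\le1-2\delta-uv\le v_0(u_0-u)+u_0(v_0-v)=\tau(1+u_0)\frac\Delta\gamma
=\frac{2\tau(1-\theta)\Delta}{\gamma}.
\]
Also $(1-u^2)(1-v^2)\ge16\,\theta(1-\theta)\gamma(1-\gamma)$. By \eqref{eq:r},
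\[
r^2\le\frac{\tau^2\Delta^2(1-\theta)}{4\gamma^3\theta(1-\gamma)}
\le\frac{\tau^2\Delta^2}{2\gamma^3\theta}.
\]
Part 2) follows from \eqref{eq:corr}, since $\log e<2$.
\end{IEEEproof}

We can now finish the proofs of the results of Section~\ref{sec:prob}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:add}]
Put $\alpha=\ell/\Cp$ and $\beta=\gamma^3\theta k/\Delta^2$. Use part 2) of
Lemma~\ref{lem:ext} with $\tau=\beta/(2\alpha+\beta)$. Then
\[
\frac L\ell+\frac Jk\le\frac{1-\tau}{\alpha}+\frac{\tau^2}{\beta}
=\frac{4\alpha+3\beta}{(2\alpha+\beta)^2}\le\frac{1}{\alpha+\beta/4},
\]
where the last step is $(4\alpha+3\beta)(4\alpha+\beta)\le4(2\alpha+\beta)^2$.
Substitute this in \eqref{eq:gen}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $\eps=2^{-k}$ with $k\ge12$. Part 1) of Lemma~\ref{lem:ext} gives
$J\le\Delta^2\log e/(4\gamma^4)$, and $(1-4\eps)k-3\ge0.74k$. By \eqref{eq:sym},
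\[
n\ge2\gamma^4\,mk/\Delta^2 .
\]
If $\ell\ge8$, Theorem~\ref{thm:add} gives
$n\ge0.49\,m\ell/\Cp\ge2\gamma^4m\ell/\Cp$. If $\ell<8$, then
$\ell/\Cp\le4/\Delta\le k/\Delta^2$ by Lemma~\ref{lem:h}, so
$n\ge2\gamma^4m\ell/\Cp$ again. Averaging the two bounds on $n$ proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the upper bound in Theorem~\ref{thm:op}]
Letting $\eps\to0$ and $k\to\infty$ in \eqref{eq:sym} gives $\Op\le J$ for the
symmetric extension. Now use the second bound in part 1) of Lemma~\ref{lem:ext},
together with $r_*\le\Delta/(2\gamma^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:iff}]
If $\ell/k\to\infty$, then Theorem~\ref{thm:add} shows that the limit superior of the
rate is at most $\Cp$, and \eqref{eq:long} gives the matching bound.

Otherwise there is a subsequence on which $\ell\le ak$ for some constant $a$. Passing
to a further subsequence, we may assume that $\ell$ is bounded or that
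$\ell\to\infty$. In the first case the rate tends to $0$, by Theorem~\ref{thm:main}.
In the second case Theorem~\ref{thm:add} bounds its limit superior by
\[
\Big(\frac1{\Cp}+\frac{\gamma^3\theta}{4a\Delta^2}\Big)^{-1}<\Cp .
\]
\end{IEEEproof}

\section{Final Remarks}\label{sec:fin}

An unfair noisy channel has two prices: one for each committed bit, which was found
in~\cite{CDN}, and one for each opening. For fixed $\gamma$ they grow as $1/\Delta$
and as $k/\Delta^2$ near the trivial channels, and no joint encoding of the strings
removes the second. The case $m=1$ of Theorem~\ref{thm:add} also shows that, under the
definitions used here, messages that depend on the channel outputs cannot raise the
rate above $\Cp$.

Two gaps remain. First, we determine the opening capacity exactly only to leading
order as $\gamma\to1/2$. The bounds of Theorem~\ref{thm:main} differ by a factor of
order $\gamma^{-4}$, and we do not know the right dependence on $\gamma$ at low noise.
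Second, for a fixed channel and large $k$ and $\ell/k$, the cost of the openings
lowers the rate by an amount of order at least $k/\ell$ in Theorem~\ref{thm:add},
apart from the error terms in its first factor. The protocol of
Section~\ref{sec:dir} loses an amount of order $\sqrt{k/\ell}$. We do not know whether
committing to many strings jointly can reduce this loss.

\begin{thebibliography}{99}

\bibitem{Blum} M.~Blum, ``Coin flipping by telephone: a protocol for solving
impossible problems,'' \emph{SIGACT News}, vol.~15, no.~1, pp.~23--27, 1983.

\bibitem{GMW} O.~Goldreich, S.~Micali, and A.~Wigderson, ``Proofs that yield nothing
but their validity or all languages in NP have zero-knowledge proof systems,''
\emph{J. ACM}, vol.~38, no.~3, pp.~691--729, 1991.

\bibitem{CK} C.~Cr\'epeau and J.~Kilian, ``Achieving oblivious transfer using weakened
security assumptions,'' in \emph{Proc. FOCS}, 1988, pp.~42--52.

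\bibitem{Cre} C.~Cr\'epeau, ``Efficient cryptographic protocols based on noisy
channels,'' in \emph{EUROCRYPT}, 1997, pp.~306--317.

\bibitem{DKS} I.~Damg\aa rd, J.~Kilian, and L.~Salvail, ``On the (im)possibility of
basing oblivious transfer and bit commitment on weakened security assumptions,'' in
\emph{EUROCRYPT}, 1999, pp.~56--73.

\bibitem{WNI} A.~Winter, A.~C.~A. Nascimento, and H.~Imai, ``Commitment capacity of
discrete memoryless channels,'' in \emph{Cryptography and Coding}, LNCS 2898, 2003,
pp.~35--51.

\bibitem{CDN} C.~Cr\'epeau, R.~Dowsley, and A.~C.~A. Nascimento, ``On the commitment
capacity of unfair noisy channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~6,
pp.~3745--3752, 2020. arXiv:1905.10921.

\bibitem{BJMY22} A.~J. Budkuley, P.~Joshi, M.~Mamindlapally, and A.~K. Yadav, ``On
reverse elastic channels and the asymmetry of commitment capacity under channel
elasticity,'' \emph{IEEE J. Sel. Areas Commun.}, 2022.

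\bibitem{BJMY23} A.~J. Budkuley, P.~Joshi, M.~Mamindlapally, and A.~K. Yadav,
``Commitment over Gaussian unfair noisy channels,'' arXiv:2305.07118, 2023.

\bibitem{WHT} J.~Wu, M.~Hayashi, and M.~Tomamichel, ``String commitment from
unstructured noise,'' arXiv:2501.00281, 2025.

\bibitem{RTWW} S.~Ranellucci, A.~Tapp, S.~Winkler, and J.~Wullschleger, ``On the
efficiency of bit commitment reductions,'' in \emph{ASIACRYPT}, 2011. Cryptology ePrint
Archive, Report 2011/324.

\bibitem{Mau} U.~Maurer, ``Secret key agreement by public discussion from common
information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~733--742, 1993.

\bibitem{AC} R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory
and cryptography. I. Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4,
pp.~1121--1132, 1993.

\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Converses for secret key agreement and secure
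computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~9, 2015. arXiv:1404.5715.

\bibitem{GA} A.~A. Gohari and V.~Anantharam, ``Information-theoretic key agreement of
multiple terminals, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~8,
pp.~3973--3996, 2010.

\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{DORS} Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith, ``Fuzzy extractors:
How to generate strong keys from biometrics and other noisy data,'' \emph{SIAM J.
Comput.}, vol.~38, no.~1, pp.~97--139, 2008.

\end{thebibliography}

\end{document}
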